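# A Convex Program of Quasi-Polynomial Size for Mixed Linear Regression with a Recovery Guarantee for Overlapping Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a semidefinite program for noiseless mixed linear regression with $k$ components in $\mathbb R^d$. Like the program of Hand and Joshi, it returns one estimate per data point. We prove that each estimate is exactly the component that generated the point, although the data are neither well-separated nor balanced. For bounded components at constant pairwise distance, the program has degree $O(\log k)$. It is exact once each class contains $d^{O(1+\log k/\log\log d)}$ Gaussian measurements, and $O(d)$ suffice when $k$ is fixed. Each class may have its own unknown mean and covariance, and an adversary may add any number of measurements to any class. A penalized version remains exact under gross corruptions. A low-degree lower bound for this model matches the sample exponent up to a constant factor.

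## 1 Introduction

In mixed linear regression, unknown components $\beta_1,\dots,\beta_k\in\mathbb R^d$ are observed through $m$ measurements $(a_i,b_i)$. An unknown partition of the indices into classes $S_1,\dots,S_k$ records which component produced each one:
$$a_i^\top\beta_p=b_i\qquad\text{for } i\in S_p. \tag{1}$$
We write $\ell_i$ for the class of $i$, and say that $\beta_q$ *fits* measurement $i$ if $a_i^\top\beta_q=b_i$. The task is to find the components and the labels.

Hand and Joshi [10] proposed to do both with one convex program. They attach a variable $z_i$ to each measurement and minimize $\sum_{i,j}\|z_i-z_j\|_2$ subject to $a_i^\top z_i=b_i$. They prove that the minimizer is $z_i=\beta_{\ell_i}$ when the data are well-separated and balanced. This means that each $a_i$ is nearly parallel to a direction attached to its class, and that the deviations cancel exactly. Isotropic Gaussian data have neither property.

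For Gaussian data, Chen, Yi and Caramanis [5] gave an exact convex program for two components and raised the question of more. The sum-of-squares relaxations for list-decodable regression [12, 19] apply to every $k$, but their degree is polynomial in $k$ and their solutions must be rounded. The algebraic method of [20] has degree $k$.

Methods that are not convex programs have gone further. For standard Gaussian $a_i$ with independent labels, a tensor method [21] was followed by subexponential [4] and quasi-polynomial [6] algorithms. Very recently, Cao, Qi and Wang [2] gave a polynomial-time algorithm. All of these use the exact law of the data. Li and Liang [17] allow each class its own unknown covariance, at a cost exponential in $k^2$. We know of no published quasi-polynomial bound for that model.

Our program applies the moment hierarchy [15] to a facility location problem, whose linear relaxation is known to be exact for some clustering models [1]. Logarithmic degree appears in sum-of-squares algorithms for Gaussian location mixtures [11, 13]. The use of rare measurements with large responses appears in [3]. The adversary that we allow is a monotone adversary in the sense of [9].

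We prove that a single convex program of degree $O(\log k)$ reaches the conclusion of Hand and Joshi on overlapping data, when the components are at constant distance. To our knowledge, this is the first exactness guarantee for a convex program on Gaussian data whose size and sample complexity are quasi-polynomial in $k$. It holds in a model that contains that of [17].

### 1.1 Convex Program and Main Result

After dividing the $b_i$ by a bound on the norms of the components, we may assume that $\|\beta_p\|_2\le1$. For $x=(x_0,x')\in\mathbb R\times\mathbb R^d$, put
$$L_i(x)=a_i^\top x'-b_ix_0,\qquad \theta_p=\frac{(1,\beta_p)}{\sqrt{1+\|\beta_p\|_2^2}} .$$
Then $\beta_p$ fits measurement $i$ exactly when $L_i(\theta_p)=0$.

Fix an even integer $N$. The variables of the program are linear functionals on the forms (homogeneous polynomials) of degree $4N$ in $x$. We regard forms as functions on the unit sphere, so these functionals act on all forms of even degree at most $4N$. Write $\nu\succeq0$ if $\nu(f^2)\ge0$ for every form $f$ of degree $2N$. This is a linear matrix inequality of order at most $(d+1)^{2N}$. The method has two steps.

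1. Solve the semidefinite program
$$\begin{aligned}&\min_{\mu,\mu_1,\dots,\mu_m}\ \mu(1)\\ &\text{subject to}\quad 0\preceq\mu_i\preceq\mu,\quad \mu_i(L_i^2)=0,\quad \mu_i(x_0^{2N})=1,\qquad i\in[m].\end{aligned}\tag{2}$$
2. Output $z_i=\mu_i(x_0^{2N-1}x')\in\mathbb R^d$.

If the functionals were measures, (2) would seek the lightest measure that puts enough mass on each hyperplane $L_i=0$, where mass at $x$ is discounted by $x_0^{2N}$. Let $\omega_p=(1+\|\beta_p\|_2^2)^N$. The *candidate solution* is
$$\mu(f)=\sum_p\omega_pf(\theta_p),\qquad \mu_i(f)=\omega_{\ell_i}f(\theta_{\ell_i}).$$
It is feasible and has $z_i=\beta_{\ell_i}$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $k\ge2$ components in the unit ball with pairwise distances at least $\Delta>0$. Let $N\ge C\Delta^{-2}\log(2k/\Delta)$ be even, let $s\in[N/2]$, and let $\sigma,\gamma\in(0,1]$. Put*
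$$K=\exp\big(C\sigma^{-2}\Delta^{-4}Ne^{4N/s}\big),\qquad d_1=d,\qquad d_s=d^{2s}\ \ (s\ge2).$$
*Suppose that each class $S_p$ contains*
$$n\ge K\,d_s\log(2/\gamma)$$
*measurements whose vectors $a_i$ are independent $\mathcal N(c_p,\Sigma_p)$, where $\|c_p\|_2\le1$ and $\sigma^2I\preceq\Sigma_p\preceq I$. With probability at least $1-\gamma$, for every choice of any number of further measurements satisfying (1), the candidate solution minimizes (2), and every minimizer has*
$$z_i\in\operatorname{conv}\{\beta_q:\beta_q\text{ fits measurement } i\}\qquad\text{for all } i\in[m]. \tag{3}$$
*In particular, $z_i=\beta_{\ell_i}$ whenever only one component fits measurement $i$. This is almost surely the case for every Gaussian measurement.*

The integer $s$ occurs only in the analysis. For constant $\Delta,\sigma,\gamma$ and large $d$, one program with $N=O(\log k)$ therefore has all of the following guarantees.

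| Choice of $s$ | Gaussian measurements per class |
|---|---|
| $1$ | $\exp(k^{O(1)})\,d$ |
| $\lceil 8N/\log\log d\rceil$ | $d^{O(1+\log k/\log\log d)}$ |
| $N/2$ | $d^{O(\log k)}$, with $K=k^{O(1)}$ |

The components need not be linearly independent, and the class sizes may differ arbitrarily. Labels may also depend on the covariates. If the $a_i$ are standard Gaussian and $\Pr(\ell_i=p\mid a_i)\ge\alpha$ for all $p$, then thinning leaves about $\alpha m$ Gaussian measurements in each class.

For corrupted data, let $\zeta_i$ be the minimum of $|a_i^\top\beta_q-b_i|/\|(a_i,b_i)\|_2$ over the components that do not fit measurement $i$.

**Theorem 2.** *In the setting of Theorem 1, let $\Lambda=K\log(2/\gamma)/n$. Append any set $O$ of measurements that no component fits, with $\sum_{i\in O}\zeta_i^{-2}\le1/(K\Lambda)$. In (2), relax the last constraint to $\mu_i(x_0^{2N})\le1$, and add $\Lambda\sum_i\big(1-\mu_i(x_0^{2N})\big)$ to the objective. With probability at least $1-\gamma$, every minimizer satisfies (3) and $\mu_i(x_0^{2N})=1$ for $i\notin O$, and $\mu_i(x_0^{2N})=0$ for $i\in O$.*

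The last theorem shows that the exponent $\log k/\log\log d$ cannot be improved by low-degree tests. These are a standard proxy for efficient algorithms [14].

**Theorem 3.** *Let $d\to\infty$ with $(\log d)^{27}\le k\le d^{1/24}$. Put $J=\lfloor\log k/(3\log\log d)\rfloor$ and $m=\lfloor d^{J/8}\rfloor$. Under the law $\mathbb Q$, let $a_1,b_1,\dots,a_m,b_m$ be independent standard Gaussians. There is a law $\mathbb P$ with the following properties.*

1. *Up to total variation distance $o(1)$, data drawn from $\mathbb P$ satisfy (1) with orthonormal components, and every class contains at least $d^{J/16}$ independent standard Gaussian measurements.*
2. *Uniformly over polynomials $\psi$ of degree at most $d^{1/4}$ in the data, $|\mathbb E_{\mathbb P}\psi-\mathbb E_{\mathbb Q}\psi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\psi}$.*

Since $m>kd$, almost surely no $k$ vectors explain data drawn from $\mathbb Q$. Any method that recovers the components thus distinguishes the two laws.

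### 1.2 Discussion and future work

The proof keeps the two notions of [10], well-separation and balance, but asks for them only on a small subset of each class. This is possible because extra measurements only add constraints to (2), and the candidate satisfies them. We also measure well-separation by moments instead of angles. In high dimension, Gaussian vectors with an unusually large projection on $\beta_p$ are still almost orthogonal to it. Their low-degree moments nevertheless obey the same bounds as those of vectors nearly parallel to it.

A change in the form of the program is unavoidable. Proposition 4 shows that no permutation-invariant convex function of $z_1,\dots,z_m$ identifies three non-collinear components from large Gaussian classes.

The results have several limits. The constants are large, the degree grows like $\Delta^{-2}$, and we do not propose (2) as a practical solver. For standard Gaussian data with independent labels, the algorithm of [2] is faster and needs no separation. Theorem 3 is evidence of hardness and does not cover all algorithms. Additive noise, and a milder dependence on $\Delta$, are left for future work.

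### 1.3 Organization of the paper

Section 1.4 fixes notation. Section 2 proves Theorems 1 and 2. Section 3 proves Theorem 3 and Proposition 4.

### 1.4 Notation

We write $[n]$ for $\{1,\dots,n\}$, $\|\cdot\|_2$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. When forms are added or compared, those of lower degree are first padded by powers of $\|x\|_2^2$. We write $f\preceq g$ if $g-f$ is a sum of squares. We add "in degree $4N$" if this holds after padding both sides to degree $4N$.

For a form $f$ of degree $j$, define the norm
$$\|f\|=\min\big\{\|Q\|_{\rm op}: f(x)=\langle x^{\otimes\lfloor j/2\rfloor},Q\,x^{\otimes\lceil j/2\rceil}\rangle\big\}.$$
For even $j$ we may take $Q$ symmetric. Kronecker products, with one factor transposed if both degrees are odd, give $\|fg\|\le\|f\|\|g\|$. In particular, padding does not increase the norm. We also have $|f|\le\|f\|$ on the sphere, $\|f\circ P\|\le\|P\|_{\rm op}^j\|f\|$ for a linear map $P$, and $\|\langle e,x^{\otimes j}\rangle\|\le\|e\|_2$ for a tensor $e$.

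If $U$ and $V$ are vectors of forms of one degree, then
$$\pm\langle U,QV\rangle\preceq\tfrac12\|Q\|_{\rm op}\big(\|U\|_2^2+\|V\|_2^2\big). \tag{4}$$
Hence $\pm f\preceq\|f\|$ for $f$ of even degree. If $\nu\succeq0$ and $U,V$ have degree at most $2N$, rescaling them in (4) gives
$$|\nu(\langle U,QV\rangle)|\le\|Q\|_{\rm op}\sqrt{\nu(\|U\|_2^2)\,\nu(\|V\|_2^2)} . \tag{5}$$

## 2 Proof

We first say what a dual certificate for (2) is and show that it forces recovery. We then construct one. Throughout,
$$M=N/2,\qquad \tau=e^{-N\Delta^2/320},\qquad \rho=\frac{\Delta^2}{640}\,e^{-2N/s}.$$
For large $C$, the hypothesis on $N$ makes $N$ and $N\Delta^2$ as large as we like, and gives $\tau\le(kN)^{-5}$.

Let $A_p(x)=\theta_p^\top x$ and $X_p(x)=\sqrt{1+\|\beta_p\|_2^2}\;x_0$, so that $X_p^{2N}=\omega_px_0^{2N}$. For $p\ne q$,
$$1-(\theta_p^\top\theta_q)^2\ge\frac{\|\beta_p-\beta_q\|_2^2}{(1+\|\beta_p\|_2^2)(1+\|\beta_q\|_2^2)}\ge\frac{\Delta^2}4,\qquad\text{so}\qquad|\theta_p^\top\theta_q|\le1-\frac{\Delta^2}8 . \tag{6}$$
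Let $\Gamma$ be the $k\times k$ matrix with entries $(\theta_p^\top\theta_q)^M$. Its off-diagonal entries are at most $\tau^{10}$ in absolute value, so it is invertible. Define
$$\chi_p=\sum_q(\Gamma^{-1})_{pq}A_q^M,\qquad B=\sum_p\chi_p^2,\qquad \delta=(1-B)^2+\sum_p\chi_p^2\,(1-A_p^N).$$
Then $\chi_p(\theta_p)=1$, and $\chi_p(\theta_q)=0$ for $q\neq p$. The form $\delta$ is a sum of squares of degree $2N$ that vanishes at every $\theta_p$.

**Lemma 1.** *We have $\|\chi_p-A_p^M\|\le2k\tau^{10}$, $\ \|\chi_p\|\le2$, $\ B\preceq2$, and $\|1-B-\delta\|\le\tau$.*

*Proof.* By the Neumann series, the rows of $\Gamma^{-1}-I$ have $\ell_1$ norm at most $2k\tau^{10}$. This gives the first two claims. If $\Theta$ has columns $\theta_p^{\otimes M}$, then $B=\|\Gamma^{-1}\Theta^\top x^{\otimes M}\|_2^2$, and $\|\Gamma^{-1}\Theta^\top\|_{\rm op}^2=\|\Gamma^{-1}\|_{\rm op}\le2$. This gives the third.

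For $p\neq q$, the symmetric matrix of $A_pA_q$ has norm $(1+|\theta_p^\top\theta_q|)/2\le1-\Delta^2/16$. Hence $\|A_p^MA_q^M\|\le\tau^{10}$ and $\|\chi_p\chi_q\|\le7k\tau^{10}$. It follows that
$$1-B-\delta=\sum_p\chi_p^2(A_p^N-\chi_p^2)-\sum_{p\ne q}(\chi_p\chi_q)^2$$
has norm at most $24k^2\tau^{10}+49k^4\tau^{20}\le\tau$. ∎

A *dual certificate* consists of weights $\lambda_i\ge0$ and forms $G_i$ of degree $N$ such that
$$\sum_{i\in S_p}\lambda_i=1\ \text{ for all } p,\qquad L_i\ \text{ divides }\ G_i-X_{\ell_i}^N\ \text{ for all } i, \tag{7}$$
$$1-\sum_i\lambda_iG_i^2\succeq\tfrac34\delta\quad\text{in degree } 4N. \tag{8}$$

**Lemma 2.** *If a dual certificate exists, then the candidate minimizes (2) and every minimizer satisfies (3).*

*Proof.* Take a feasible point. By (5), $\mu_i(L_if)=0$ for every form $f$ of degree $2N-1$. So (7) gives $\mu(G_i^2)\ge\mu_i(G_i^2)=\mu_i(X_{\ell_i}^{2N})=\omega_{\ell_i}$. By (8),
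$$\mu(1)\ge\sum_p\omega_p+\tfrac34\mu(\delta). \tag{9}$$
Thus the candidate is optimal, and every minimizer has $0\le\mu_i(\delta)\le\mu(\delta)=0$.

Next let $\nu\succeq0$, and let $f$ be a form of degree $2N$. We claim that
$$\Big|\nu(f)-\sum_q\nu(\chi_q^2)f(\theta_q)\Big|\le9\|f\|\sqrt{\nu(\delta)\,\nu(1)} . \tag{10}$$
The difference on the left equals $\nu((1-B)f)+\sum_q\nu\big(\chi_q^2(f-f(\theta_q))\big)$. By (5), the first term is at most $\|f\|\sqrt{\nu(\delta)\nu(1)}$ in absolute value. For the others, let $Q$ be a symmetric matrix attaining $\|f\|$. Then
$$f-f(\theta_q)=\big\langle x^{\otimes N}-A_q^N\theta_q^{\otimes N},\ (Q-f(\theta_q)I)\,(x^{\otimes N}+A_q^N\theta_q^{\otimes N})\big\rangle .$$
The matrix here has norm at most $2\|f\|$. The two vectors have squared norms $1-A_q^{2N}\preceq2(1-A_q^N)$ and $1+3A_q^{2N}\preceq4$. Multiply both vectors by $\chi_q$, apply (5), and sum over $q$ by Cauchy–Schwarz. The total is at most $2\|f\|\sqrt{8\nu(\delta)\nu(B)}\le8\|f\|\sqrt{\nu(\delta)\nu(1)}$. This proves (10).

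At a minimizer, (10) gives $\mu_i(f)=\sum_q\alpha_qf(\theta_q)$ with $\alpha_q=\mu_i(\chi_q^2)\ge0$. Taking $f=L_i^2$ shows that $\alpha_q=0$ unless $\beta_q$ fits measurement $i$. Taking $f=x_0^{2N}$ gives $\sum_q\alpha_q/\omega_q=1$. The coordinates of $x_0^{2N-1}x'$ give $z_i=\sum_q(\alpha_q/\omega_q)\beta_q$. ∎

The same steps apply to approximate solutions. If a feasible point is within $\varepsilon\le1$ of the optimal value and only one component fits measurement $i$, then (9) and (10) give $\|z_i-\beta_{\ell_i}\|_2=O(\zeta_i^{-2}\sqrt{k2^N\varepsilon})$.

The next lemma lets us verify (8) by approximation. It is a quantitative version, for our setting, of finite convergence of the moment hierarchy [18]. Its constant does not depend on $d$.

**Lemma 3.** *If $f$ is a form of degree $2N$ whose value and gradient vanish at every $\theta_p$, then $\pm f\preceq2N^2\|f\|\,\delta$ in degree $4N$.*

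*Proof.* Fix $p$, and write $\theta=\theta_p$, $A=A_p$ and $y=x-A\theta$, so that $\|y\|_2^2=1-A^2$. We first prove a Bernstein-type inequality:
$$\pm f\preceq N^2\|f\|\,\|y\|_2^2 . \tag{11}$$
Expand $x^{\otimes N}=A^N\theta^{\otimes N}+Y$ and $Y=Y_1+\sum_{j<l}Y_{jl}$. Here $Y_1$ collects the terms with exactly one factor $y$, and
$$Y_{jl}=(A\theta)^{\otimes(j-1)}\otimes y\otimes(A\theta)^{\otimes(l-j-1)}\otimes y\otimes x^{\otimes(N-l)}$$
collects those whose first two factors $y$ are in positions $j$ and $l$. For a symmetric $Q$ attaining $\|f\|$,
$$f=A^{2N}f(\theta)+A^{2N-1}\nabla f(\theta)^\top y+2\sum_{j<l}A^N\langle Q\theta^{\otimes N},Y_{jl}\rangle+\langle Y,QY\rangle .$$
The first two terms vanish. Since $\|Y\|_2^2=1-A^{2N}\preceq N\|y\|_2^2$, the last term lies between $\pm N\|f\|\|y\|_2^2$. For the remaining terms,
$$A^N\langle Q\theta^{\otimes N},Y_{jl}\rangle=\big\langle A^{N-1}y,\ Q'\,(A^{l-1}y\otimes x^{\otimes(N-l)})\big\rangle ,$$
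where $Q'$ is obtained by contracting the tensor $Q\theta^{\otimes N}$ with $\theta$ in $l-2$ positions. Thus $\|Q'\|_{\rm op}\le\|Q\theta^{\otimes N}\|_2\le\|f\|$. Both vectors have squared norm $\preceq\|y\|_2^2$, so by (4) this term lies between $\pm\|f\|\|y\|_2^2$. As $2\binom N2+N=N^2$, we obtain (11).

Now multiply $\pm f$ by $1=(1-B)^2+(2-B)\sum_p\chi_p^2$. Using (11), $0\preceq2-B\preceq2$ and $1-A_p^2\preceq1-A_p^N$, we get
$$\pm f\preceq\|f\|(1-B)^2+2N^2\|f\|\sum_p\chi_p^2(1-A_p^2)\preceq2N^2\|f\|\,\delta .\qquad∎$$

### 2.1 Derivation of the Dual Certificate

Multiplying a measurement by a nonzero scalar does not change (2). Call a set $T\subset S_p$ *good with center $v$* if, after such rescaling, $a_i=v+w_i$ for $i\in T$, and there are weights $\pi_i\ge0$ with sum $1$ such that
$$\Big\|\sum_{i\in T}\pi_i\kappa_i\,(w_i^\top z)^j\Big\|\le\Big(\frac{\rho^2j}{2N}\Big)^{j/2}\qquad\text{for all } j\in[2s]\text{ and all }\kappa_i\in[-1,1], \tag{12}$$
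$$\sum_{i\in T}\pi_iw_i=0, \tag{13}$$
$$|w_i^\top(\beta_q-\beta_p)|\le\rho\quad\text{and}\quad|a_i^\top(\beta_q-\beta_p)|\ge2\tau^5\qquad\text{for all } i\in T,\ q\ne p. \tag{14}$$
The norm in (12) is that of a form in $z\in\mathbb R^d$. Condition (12) is our version of well-separation, and (13) is balance. Condition (14) controls the measurements at the other components. Let $v_p=\beta_p/\sqrt{1+\|\beta_p\|_2^2}$.

**Lemma 4.** *Suppose that each $S_p$ contains two disjoint good sets, with centers $v_p+u_p$ and $v_p-u_p$ for some $\|u_p\|_2\le\tau^3$. Then there is a dual certificate with $\lambda_i=\pi_i/2$ on these sets and $\lambda_i=0$ elsewhere.*

*Proof.* Outside the good sets, take $G_i=X_{\ell_i}^N$. Fix a good set $T\subset S_p$ with center $v_p+u$, where $u=\pm u_p$. Write $A=A_p$ and $X=X_p$.

For $a\in\mathbb R^d$, let $[a]$ be the linear form $a^\top(x'-\beta_px_0)$. It vanishes at $\theta_p$, and the map $x\mapsto x'-\beta_px_0$ has norm at most $\sqrt2$. Direct computation gives $A=X+[v_p]$ and $\|X-A\|=\|\beta_p\|_2\le1$. With $\tilde A=A+[u]$ and $W_i=[w_i]$, we therefore have
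$$L_i=[a_i]=\tilde A-X+W_i,\qquad \|\tilde A\|\le2,\qquad\|X-\tilde A\|\le2 .$$
By (12), for $j\in[2s]$ and $|\kappa_i|\le1$,
$$\Big\|\sum_{i\in T}\pi_i\kappa_iW_i^j\Big\|\le(\rho^2j/N)^{j/2}\le\rho^j . \tag{15}$$

*Step 1: the forms.* Define
$$R=\sum_{j=s}^N\binom Nj\tilde A^{N-j}(X-\tilde A)^{j-s},\qquad G_i^0=\sum_{j<s}\binom Nj\tilde A^{N-j}W_i^j+R\,W_i^s,$$
$$G_i=G_i^0-L_i\sum_{q\ne p}\frac{G_i^0(\theta_q)}{L_i(\theta_q)}\,A_q^{M-1}\chi_q . \tag{16}$$
Modulo $L_i$ we have $W_i\equiv X-\tilde A$, so $G_i\equiv X^N$ by the binomial theorem. This proves (7).

By construction, $G_i(\theta_q)=0$ for $q\ne p$. At $\theta_p$, the forms $L_i$, $W_i$, $[u]$, $X-\tilde A$ and $\chi_q$ $(q\ne p)$ all vanish. Hence $G_i$ agrees there to first order with $A^N+NA^{N-1}([u]+W_i)$. The second term averages to zero over the two good sets, by (13) and the opposite signs of $u$. Also, $A^{2N}$ agrees to first order with $\|x\|_2^{2N}$ at $\theta_p$. Consequently the value and gradient of
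$$F=1-\sum_i\lambda_iG_i^2$$
vanish at all of $\theta_1,\dots,\theta_k$.

*Step 2: the main term.* Let
$$\Psi_i=\sum_{j<s}\binom NjA^{M-j}W_i^j,\qquad h_T=\sum_{i\in T}\pi_i\Psi_i^2 .$$
We claim that $h_T\preceq1$. Write $h_T=\sum_{j\le2s-2}e_jA^{N-j}m_j$, where $m_j=\sum_i\pi_iW_i^j$, $\ e_0=1$ and $0\le e_j\le\binom{2N}j$. By (13), $m_1=0$.

With $y=x-A\theta_p$, put $V_l=\binom Ml^{1/2}A^{M-l}y^{\otimes l}$, so that $\sum_{l=0}^M\|V_l\|_2^2=1$. Let $j\ge2$, $l=\lfloor j/2\rfloor$ and $l'=\lceil j/2\rceil$. Since $m_j(x)=m_j(y)$, we can write $e_jA^{N-j}m_j=\langle V_l,QV_{l'}\rangle$, where by (15)
$$\|Q\|_{\rm op}\le\frac{\binom{2N}j(\rho^2j/N)^{j/2}}{\sqrt{\binom Ml\binom M{l'}}}\le\frac{(2eN/j)^j(\rho^2j/N)^{j/2}}{(M/j)^{j/2}}\le(8\rho)^j\le\frac12 .$$
By (4), this term is $\preceq\frac14(\|V_l\|_2^2+\|V_{l'}\|_2^2)$. Each positive index occurs at most four times as $j$ varies, and the term $j=0$ is $\|V_0\|_2^2$. The claim follows.

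*Step 3: the error.* Consider expressions $\sum_r\kappa_{ri}f_rW_i^{j_r}$, where $|\kappa_{ri}|\le1$ and the forms $f_r$ do not depend on $i\in T$. Call $\sum_r\|f_r\|\rho^{j_r}$ the *size* of the expression. Size is subadditive and submultiplicative. If all $j_r\le2s$, then by (15) the $\pi$-average of the expression has norm at most its size.

The size of $\Psi_i$ is at most $(1+\rho)^N\le1/\tau$. The difference $G_i-\chi_p\Psi_i$ is the sum of four parts.

- The part $(A^M-\chi_p)\Psi_i$ has size at most $2k\tau^9$, by Lemma 1.
- The part $\sum_{j<s}\binom Nj(\tilde A^{N-j}-A^{N-j})W_i^j$ has size at most $\big((1+2\tau^3)^N-1\big)/\tau\le4N\tau^2$.
- The part $RW_i^s$ has size at most $4^N\rho^s\le(4/e^2)^N\le\tau^{10}$.
- The correction in (16) has size at most $12k\tau^5$.

To check the last bound, note that (14) gives $|W_i(\theta_q)|\le\rho$ and $|L_i(\theta_q)|\ge\tau^5$. By (6),
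$$|G_i^0(\theta_q)|\le(1-\Delta^2/8+2\tau^3+\rho)^N+\tau^{10}\le2\tau^{10}.$$
Moreover, $L_i$ has size at most $3$, and $\|A_q^{M-1}\chi_q\|\le2$.

Thus $G_i-\chi_p\Psi_i$ has size at most $5N\tau^2$, while $\chi_p\Psi_i$ has size at most $2/\tau$. Both involve only powers $W_i^j$ with $j\le s$. Hence
$$\Big\|\sum_{i\in T}\pi_iG_i^2-\chi_p^2h_T\Big\|\le5N\tau^2\,(4/\tau+5N\tau^2)\le25N\tau . \tag{17}$$

*Step 4: conclusion.* Let $h_p$ be the average of $h_T$ over the two good sets in $S_p$, and put
$$f=F-\delta-\sum_p\chi_p^2(1-h_p)=(1-B-\delta)+\sum_p\Big(\chi_p^2h_p-\sum_{i\in S_p}\lambda_iG_i^2\Big).$$
The forms $\delta$ and $\chi_p^2(1-h_p)$ are sums of squares, the latter by Step 2. They vanish at every $\theta_q$, since $h_p(\theta_p)=1$, and so their gradients vanish there too. By Step 1, Lemma 3 applies to $f$. Lemma 1 and (17) give $\|f\|\le26kN\tau\le1/(8N^2)$. Therefore $f\succeq-\delta/4$ in degree $4N$, which proves (8). ∎

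### 2.2 Good Subsets of Gaussian Data

We use one standard consequence of symmetrization and contraction [16]. For independent copies $Y_1,\dots,Y_{n_0}$ of a random vector $Y$, and for either sign,
$$\mathbb E\sup_{\|e\|_2\le1}\pm\Big(\frac1{n_0}\sum_i|\langle e,Y_i\rangle|-\mathbb E|\langle e,Y\rangle|\Big)\le2\sqrt{\mathbb E\|Y\|_2^2/n_0}. \tag{18}$$

**Lemma 5.** *Under the hypotheses of Theorem 1, the hypothesis of Lemma 4 holds with probability at least $1-\gamma$. The good sets consist of Gaussian measurements, and $\lambda_i<2^{-N}K\log(2/\gamma)/n$.*

*Proof.* *The centers.* Fix $p$. Draw $u$ as $\tau^3/(2\sqrt k)$ times a standard Gaussian vector in the span of the components. Then $\|u\|_2\le\tau^3$ with probability at least $3/4$. For $q\ne p$, the variable $(v_p\pm u)^\top(\beta_q-\beta_p)$ has density at most $\sqrt k/(\tau^3\Delta)$. The chance that any of these variables lies in $[-\tau^4,\tau^4]$ is at most $4k^{3/2}\tau/\Delta<1/2$. We may therefore fix $u_p$ with $\|u_p\|_2\le\tau^3$ such that both centers $v=v_p\pm u_p$ satisfy
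$$|v^\top(\beta_q-\beta_p)|\ge\tau^4\qquad\text{for all } q\ne p. \tag{19}$$

Split the Gaussian measurements of $S_p$ into $2r$ batches of size $\lfloor n/2r\rfloor$, where $r=\lceil\log_2(2k/\gamma)\rceil$. Assign $r$ batches to each center. It suffices to show that one batch contains a good set with center $v$ with probability at least $1/2$.

*Selection.* Let $t=\rho/(300\sqrt N)$, and rescale each measurement by $t$. For $a\sim\mathcal N(c_p,\Sigma_p)$, write $ta=v+w$ and $w=t\Sigma_p^{1/2}g$. Then $g\sim\mathcal N(-\xi,I)$, where $\xi=\Sigma_p^{-1/2}(v/t-c_p)$ has norm at most $2/(\sigma t)$.

Let $\Omega$ be the set of $g$ such that, for all $q\ne p$ and both signs,
$$|\xi^\top g|\le2\|\xi\|_2,\qquad|w^\top(\beta_q-\beta_p)|\le\rho,\qquad|(v\pm w)^\top(\beta_q-\beta_p)|\ge2\tau^5 .$$
This set is symmetric. Under $\mathcal N(0,I)$, the three requirements fail with probability at most $1/4$, $\ 2ke^{-\rho^2/8t^2}$ and $4k\tau$, respectively. The last bound uses (19) and the fact that every centered Gaussian density on $\mathbb R$ is at most $1/(4|y|)$ at $y$. So $\Omega$ has standard Gaussian measure at least $1/2$.

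On $\Omega$, the density of $\mathcal N(-\xi,I)$ is at least $e^{-2\|\xi\|_2-\|\xi\|_2^2/2}\ge e^{-3/(\sigma t)^2}$ times that of $\mathcal N(0,I)$. By rejection sampling, we can keep each measurement with probability $\alpha=\frac12e^{-3/(\sigma t)^2}$, so that the kept vectors $g_i$ are independent standard Gaussians conditioned on $\Omega$. They satisfy (14) and have mean zero. Their density is at most twice the standard Gaussian density.

Let $n_0=\lceil\alpha n/(16r)\rceil$. For large $C$, the hypothesis on $n$ makes $n_0/d_s$ exceed any given constant, and $n_0>2^Nn/(K\log(2/\gamma))$. With probability at least $0.9$, at least $n_0$ measurements are kept. Let $T$ consist of the first $n_0$.

*Balance.* For a unit vector $e$, the density of $e^\top g_i$ is at most $1$, so $\mathbb E|e^\top g_i|\ge1/4$. Also $\mathbb E\|g_i\|_2^2\le2d$. By (18) and Markov's inequality, with probability at least $0.9$,
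$$\frac1{n_0}\sum_i|e^\top g_i|\ge\frac{\|e\|_2}5\ \text{ for all } e,\qquad\Big\|\frac1{n_0}\sum_ig_i\Big\|_2\le\frac1{15}.$$
The first inequality says that the convex set $\{\frac1{n_0}\sum_i\kappa_ig_i:|\kappa_i|\le1\}$ contains the ball of radius $1/5$. Hence $\sum_i(1+\kappa_i)g_i=0$ for some $|\kappa_i|\le1/3$. Taking $\pi_i$ proportional to $1+\kappa_i$ gives (13), with $\pi_i\le2/n_0$. This also gives the stated bound on $\lambda_i=\pi_i/2$.

*Well-separation.* We show that, with probability at least $0.8$,
$$\Big\|\frac1{n_0}\sum_i\kappa_i(g_i^\top z)^j\Big\|\le(101\sqrt j)^j\qquad\text{for all } j\in[2s]\text{ and }|\kappa_i|\le1. \tag{20}$$
This implies (12), because $\pi_i\le2/n_0$, $\ \Sigma_p\preceq I$ and $202\,t\le\rho/\sqrt{2N}$.

Let $H_l$ be the Hermite tensors, defined by $e^{g^\top z-\|z\|_2^2/2}=\sum_l\langle H_l(g),z^{\otimes l}\rangle/l!$. They satisfy
$$(g^\top z)^j=\sum_{l\equiv j\ (\mathrm{mod}\ 2)}\binom jl(j-l-1)!!\ \|z\|_2^{j-l}\,\langle H_l(g),z^{\otimes l}\rangle . \tag{21}$$
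Orthogonality and the density bound give $\mathbb E\langle e,H_l(g_i)\rangle^2\le2\,l!\,\|e\|_2^2$, and hence $\mathbb E\|H_l(g_i)\|_2^2\le2\,l!\,d^l$. Put
$$Z_l=\sup_{|\kappa_i|\le1}\Big\|\frac1{n_0}\sum_i\kappa_iH_l(g_i)\Big\|_2=\sup_{\|e\|_2\le1}\frac1{n_0}\sum_i|\langle e,H_l(g_i)\rangle| .$$
If $n_0\ge d^l$, then (18) gives $\mathbb EZ_l\le5\sqrt{l!}$. So $Z_l\le100^l\sqrt{l!}$ for all such $l$, except with probability at most $0.06$. By (21), when $n_0\ge d^j$ the left side of (20) is at most
$$\sum_l\binom jl\,j^{(j-l)/2}\,100^l\,j^{l/2}\le(101\sqrt j)^j .$$

The only remaining case is $s=1$, $j=2$. There the left side of (20) is at most $\|\frac1{n_0}\sum_ig_ig_i^\top\|_{\rm op}$. For a unit vector $e$ we have $\mathbb E\exp((e^\top g_i)^2/4)\le2\sqrt2$, so $\frac1{n_0}\sum_i(e^\top g_i)^2>8$ has probability at most $2^{-n_0}$. A $1/4$-net of size $9^d$ then bounds the operator norm by $16$, except with probability $9^d2^{-n_0}\le0.1$.

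The batch therefore succeeds with probability at least $0.6$. ∎

*Proof of Theorem 1.* Combine Lemmas 5, 4 and 2. The certificate puts weight only on Gaussian measurements, so it is valid for every choice of the others. ∎

*Proof of Theorem 2.* Use the same certificate for $i\notin O$. For $i\in O$, put
$$G_i=x_0^N-L_i\sum_q\frac{\omega_q^{-1/2}}{L_i(\theta_q)}\,A_q^{M-1}\chi_q .$$
This form vanishes at every $\theta_q$, and $\|G_i\|\le1+2\sqrt2\,k/\zeta_i\le4k/\zeta_i$. Since $K\ge128k^2N^2$, Lemma 3 gives $\Lambda\sum_{i\in O}G_i^2\preceq\delta/4$. Thus, in degree $4N$,
$$1\succeq\tfrac12\delta+\sum_{i\notin O}\lambda_iG_i^2+\Lambda\sum_{i\in O}G_i^2 .$$
For a feasible point, let $y_i=\mu_i(x_0^{2N})\le1$. As in Lemma 2, $\mu(G_i^2)\ge\omega_{\ell_i}y_i$ for $i\notin O$, and $\mu(G_i^2)\ge y_i$ for $i\in O$. So the objective is at least
$$\sum_p\omega_p+\Lambda|O|+\tfrac12\mu(\delta)+\sum_{i\notin O}(\Lambda-\lambda_i\omega_{\ell_i})(1-y_i).$$
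The candidate, extended by $\mu_i=0$ on $O$, has value $\sum_p\omega_p+\Lambda|O|$. Lemma 5 and $\omega_p\le2^N$ give $\lambda_i\omega_{\ell_i}<\Lambda$. Every minimizer thus has $\mu(\delta)=0$, and $y_i=1$ for $i\notin O$. The last paragraph of the proof of Lemma 2 now gives (3) for $i\notin O$. For $i\in O$ it gives $\alpha_q=0$ for all $q$, so $y_i=0$. ∎

## 3 Lower Bounds

The proof of Theorem 3 uses the hidden-subspace and moment-matching method of [8], applied conditionally on the response as in [7].

*Proof of Theorem 3.* Let $\alpha=k^{-1/2}$ and $T=k^{1/(2J)}/24$, so that $T^2\ge(\log d)^3/576$. Let $\phi$ be the standard Gaussian density and $P_j$ the Legendre polynomials. For $|b|\le T$, put
$$q_b(y)=\mathbf 1_{|y|\le1}\sum_{j\le J}(j+\tfrac12)P_j(b)P_j(y).$$
Then $\int q_bf=f(b)$ for every polynomial $f$ of degree at most $J$. Since $|P_j(b)|\le(2T)^j$, we have $\alpha|q_b|\le\alpha(8T)^J/2\le1/6<\phi(1)$. Hence $\nu_b'=(\phi-\alpha q_b)/(1-\alpha)$ is a probability density. Let $\nu_b$ be the law that returns $b$ with probability $\alpha$ and otherwise draws from $\nu_b'$. Its first $J$ moments are those of $\phi$.

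To define $\mathbb P$, draw a uniformly random $d\times k$ matrix $U$ with orthonormal columns $\beta_1,\dots,\beta_k$. For each measurement independently, draw $b\sim\phi$ and a uniform $p\in[k]$. Set $a=Uy+(I-UU^\top)g$, where $g$ is standard Gaussian and $y\in\mathbb R^k$ is drawn as follows.

- If $|b|>T$, then $y$ is standard Gaussian.
- Otherwise, with probability $\alpha$, set $y_p=b$ and draw the other coordinates independently from $\phi$.
- In the remaining case, draw $y_p$ from $\nu_b'$ and the other coordinates independently from $\nu_b$.

Since $\log m\le(\log d)^2$, the first case occurs anywhere in the data with probability at most $me^{-T^2/2}=o(1)$. Apart from this event, the second case produces standard Gaussian measurements of $\beta_p$. Their expected number per class is $(1-o(1))\,mk^{-3/2}$, so all classes receive at least $d^{J/16}$ with probability $1-o(1)$. Except with probability $m(1-\alpha)^{k-1}=o(1)$, every measurement in the third case has $y_q=b$ for some $q$, and then $\beta_q$ fits it. This proves the first property.

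For the second, let $\eta_j(b)=\mathbb E[H_j(y)\mid b]/\sqrt{j!}$. Given $b$, the moments of $y$ up to degree $J$ are Gaussian, so $\eta_j=0$ for $1\le j\le J$. The normalized Hermite polynomial of degree $j$ is at most $(1+|u|)^j$ in absolute value at $u\in\mathbb R$. Its mean under each of the one-dimensional laws above is therefore at most $(2T)^j$ in absolute value. This gives $\|\eta_j\|_2^2\le k^j(2T)^{2j}\le k^{2j}$.

Let $U'$ be an independent copy of $U$. The responses have the same law under $\mathbb P$ and $\mathbb Q$. Expanding $\psi$ in Hermite polynomials of the $a_i$ and applying Cauchy–Schwarz gives
$$\frac{(\mathbb E_{\mathbb P}\psi-\mathbb E_{\mathbb Q}\psi)^2}{\operatorname{Var}_{\mathbb Q}\psi}\le\sum_{1\le l\le d^{1/4}}\ \sum_{j_1+\dots+j_m=l}\mathbb E_{U,U'}\prod_{i=1}^m\mathbb E_b\big\langle U^{\otimes j_i}\eta_{j_i},U'^{\otimes j_i}\eta_{j_i}\big\rangle .$$
Each product is at most $k^{2l}\|U^\top U'\|_{\rm op}^l$ in absolute value. It vanishes unless every nonzero $j_i$ exceeds $J$, which leaves at most $2^lm^{l/J}$ tuples. Each entry of $U^\top U'$ has $2l$-th moment at most $(l/d)^l$, so $\mathbb E\|U^\top U'\|_{\rm op}^l\le(k^2l/d)^{l/2}$. The sum is therefore at most
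$$\sum_{l\ge1}\big(2k^3m^{1/J}d^{-3/8}\big)^l\le\sum_{l\ge1}(2d^{-1/8})^l=o(1).\qquad∎$$

We close with the obstruction to programs of the form used in [10].

**Proposition 4.** *Let $\Phi(z_1,\dots,z_m)$ be convex and invariant under permutations of its arguments. Let $\beta_1,\beta_2,\beta_3$ be non-collinear. Suppose that for each $p\in[3]$ there is $i_p\in S_p$ such that $a_{i_p}^\top\beta_p$ lies between the other two values $a_{i_p}^\top\beta_q$. Then $z_i=\beta_{\ell_i}$ is not the unique minimizer of $\Phi$ subject to $a_i^\top z_i=b_i$.*

*Proof.* By hypothesis, $a_{i_p}^\top\beta_p=\sum_qP_{pq}\,a_{i_p}^\top\beta_q$ for a stochastic $3\times3$ matrix $P$ with zero diagonal. Let $\pi$ be a stationary distribution of $P$. Then $D=I+\operatorname{diag}(\pi)(P-I)$ is doubly stochastic and differs from $I$. Replace each $z_{i_p}=\beta_p$ by $\sum_qD_{pq}\beta_q$. The new point is feasible, and it differs from the old one by non-collinearity. By Birkhoff's theorem, it is a convex combination of permutations of the old point, so its objective value is no larger. ∎

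For a standard Gaussian measurement in $S_p$, the betweenness condition holds with probability equal to the angle of the triangle at $\beta_p$, as a fraction of a straight angle. So every such program, including that of [10], fails with probability tending to one as the three classes grow.
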